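# The Optimal Rate of Black-Box Parallel-in-Time Methods for Strongly Convex Control of Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how fast a discrete-time optimal control problem with linear dynamics can be solved by rounds of simultaneous state and adjoint solves on $N$ time subintervals. The control costs are strongly convex and may include constraints. The observation costs are convex and smooth. A coarse model, possibly zero, may be used at no cost. The fine propagators are black boxes within a known distance of the coarse model. The worst case is taken over these propagators and over the number of copies of the coarse model, so the dimension is unbounded.

For every coarse model and every $N$, the optimal convergence factor per round is less than one and equals the feasibility threshold of a linear matrix inequality. A two-step iteration with $2N$ solves per round achieves every factor above this threshold. No deterministic or randomized method with any fixed number of processors achieves a factor below it. Explicit factors and parameters are obtained for problem classes defined by an energy estimate. In particular, for linear-quadratic problems without a coarse model and without guaranteed decay of the state, the serial Chebyshev iteration already has the optimal worst-case rate.

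**Key words** Optimal control, parallel-in-time methods, coarse propagator, complexity lower bounds, linear matrix inequalities

**AMS subject classifications** 49M27, 65Y05, 65Y20, 90C25

## 1 Introduction

We characterize the best worst-case convergence rate that can be obtained from parallel state and adjoint solves on time subintervals, and we construct an iteration that realizes it. The starting point is the gradient-type method of Deng and Heinkenschloss [3], which updates the control while states and adjoints are still discontinuous across the subintervals. They prove convergence for small step sizes, without a rate. In their experiments the speed-up is close to ideal up to about 20 subintervals, and up to about 50 when the horizon is doubled. They close by asking how small the convergence factor can be made, and whether faster methods such as conjugate gradients have time-parallel counterparts.

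We pose these questions for all methods built from the same operation. A *round* consists of simultaneous applications of the fine subinterval propagators and their transposes. Everything else is free, including global communication and computations with a coarse model. The dynamics are linear, the control costs strongly convex, and the observation costs convex and smooth. Theorem 3.1 assigns to each coarse model, with its error bound, a computable number $\rho_*<1$ with two properties.

- Every convergence factor $\rho\in(\rho_*,1)$ is achieved by a two-step iteration with one state solve and one adjoint solve per subinterval and round. The coarse model need not be accurate, and the dynamics need not be stable.
- No method has a smaller worst-case factor than $\rho_*$, even if it is randomized and performs any fixed number of solves per round.

The lower bound concerns the large-scale regime. The hard problems couple many copies of the coarse model, and their dimension depends on the number of rounds and processors. Some such condition is necessary, because enough processors can read off a matrix of fixed size in one round.

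Section 4 evaluates the rate for problems that obey an energy estimate with state amplification $a$ per subinterval and gain $\gamma$. For linear-quadratic problems without a coarse model, the best speed-up of the worst-case rate over the serial Chebyshev iteration is exactly $1$ if $a\ge1$. It lies within absolute constant factors of $\max\{1,N(1-a^2)\}$ if $a<\min\{1,\gamma\}$.

Earlier analyses of time-parallel optimal control concern particular algorithms. Time-parallel state and adjoint solvers are used within optimization in [7], [9], [22]. The papers [5], [10], [12], [15] solve optimality systems on the subintervals, which is a different operation from the one counted here. Among them, [5] and [15] bound convergence factors for diffusive problems with distributed control. For the related one-shot methods, [1] gives sufficient step sizes and [11] treats nonsmooth costs. Lower bounds for linear systems accessed by matrix-vector products are proved in [4], [16]. They involve a single matrix, with no time structure or coarse model. We know of no earlier determination of the optimal rate in the present setting.

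The proofs draw on several known ideas. The iteration is a Peaceman–Rachford splitting [14] applied to orthogonal dilations of the unknown matrices. Dilations are used in a related way in [19], and Robin-type combinations of state and adjoint appear in [12]. Rates are certified by quadratic constraints in [13], [20], and exactness of such tests over enlarged uncertainty classes is familiar from robust control [21]. Hard problems with geometrically decaying solutions are classical [17], and randomized methods are handled by conditioning a random rotation, as in [2], [18]. The new step is Lemma 3.3: whenever the convergence test for our iteration fails, the separating data define a problem that is hard for *every* method.

Section 2 fixes the problem and the computational model. Section 3 presents the iteration and proves its optimality. Section 4 contains the explicit rates.

## 2 Problem and Computational Model

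All norms are Euclidean norms or the induced matrix norms. For $i=0,\dots,N-1$, let $y_i$ be the state at the left end of the $i$th subinterval. Let $u_i$ and $w_i$ collect all controls and observations on that subinterval, and put $z_i=(y_i,u_i)$. We consider

$$\text{minimize }\ \sum_{i=0}^{N-1}\big[\varphi_i(u_i)+\psi_i(w_i)+d_i^Tz_i\big]\tag{2.1a}$$

$$\text{subject to }\ y_0=0,\qquad (y_{i+1},w_i)=M_iz_i+c_i,\quad i=0,\dots,N-1.\tag{2.1b}$$

A nonzero initial state can be absorbed into $c_0$. Multiplication by $M_i$ is a state solve on one subinterval, and multiplication by $M_i^T$ is an adjoint solve. We treat two classes of costs.

**(Q)** $\varphi_i=\frac12\|\cdot\|^2$ and $\psi_i=\frac12\|\cdot\|^2$.

**(C)** $\varphi_i-\frac12\|\cdot\|^2$ is proper, closed and convex, and $\psi_i$ is convex with a $1$-Lipschitz gradient.

The problem in [3] takes the form (Q) once its time steps are grouped and the square roots of its weight matrices are absorbed into $u$ and $w$. Class (C) contains (Q) and allows control constraints and sparsity terms.

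A *coarse model* consists of matrices $G_i\in\mathbb R^{(n_y+n_w)\times(n_y+n_u)}$ and invertible square matrices $E_i,F_i$ that describe its error. The associated problems are those with

$$M_i=G_i+E_iW_iF_i,\qquad \|W_i\|\le1.\tag{2.2}$$

We allow any *multiplicity* $n\ge1$. This means that $y_i\in\mathbb R^{n_y}\otimes\mathbb R^n$, and likewise for the other vectors. The symbols $G_i,E_i,F_i$ then stand for their Kronecker products with $I_n$, while $W_i$ is any contraction of the appropriate size.

The coarse optimality system with corrections $v,\mu$ is

$$(y_{i+1},w_i)=G_iz_i+E_iv_i+c_i,\qquad y_0=0,\tag{2.3a}$$

$$(p_i,-g_i)=G_i^T\eta_i+F_i^T\mu_i+d_i,\qquad \eta_i=(p_{i+1},q_i),\quad p_N=0,\tag{2.3b}$$

$$g_i\in\partial\varphi_i(u_i),\qquad q_i=\nabla\psi_i(w_i).\tag{2.3c}$$

For given $(v,\mu)$ it characterizes the minimizer of a strongly convex function of $u$. Its solution is therefore unique and depends continuously on $(v,\mu)$. We write $\zeta=(y,u,w,p,g,q,v,\mu)$ and

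$$x_i=F_iz_i,\qquad \lambda_i=E_i^T\eta_i.$$

The optimality system of (2.1) is (2.3) together with $v_i=W_ix_i$ and $\mu_i=W_i^T\lambda_i$. Its solution is marked by an asterisk.

A *method with $k$ rounds and $P$ processors* knows the coarse model, $n$, the costs, and $c,d$. In each round it chooses at most $P$ vectors and receives the product of each with some $M_i$ or $M_i^T$ of its choice. It then returns a control $\tilde u$. Its choices may be arbitrary Borel functions of the known data, the answers from earlier rounds, and a random seed. For a fixed coarse model and cost class, set

$$\mathrm{err}_k(P)=\inf_{\text{methods}}\ \sup_{\text{problems}}\ \frac{\mathbb E\|\tilde u-u^*\|}{\|(x^*,\lambda^*)\|}.$$

The supremum runs over all multiplicities, contractions $W_i$, costs in the class, and data $c,d$ with $(x^*,\lambda^*)\ne0$. An iteration of the serial gradient method takes $2N$ rounds. An iteration of the method in [3] takes two.

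## 3 Optimal Parallel-in-Time Method

### 3.1 Derivation of the Method

Defect correction would evaluate $v_i=W_ix_i$ and $\mu_i=W_i^T\lambda_i$ at the current iterate and then solve (2.3). We add proximal terms centered at the *preceding* iterate and extrapolate the result. This requires two real parameters $\sigma_i,\tau_i$ per subinterval.

**Algorithm 1.** Set $\hat x^{(-1)}=\hat x^{(0)}=0$ and $\hat\lambda^{(-1)}=\hat\lambda^{(0)}=0$. For $j=0,1,\dots$:

1. Compute $W_i\hat x_i^{(j)}$ and $W_i^T\hat\lambda_i^{(j)}$ for all $i$ in parallel, using $W_i=E_i^{-1}(M_i-G_i)F_i^{-1}$.
2. Find the solution $\zeta^{(j)}$ of (2.3) that satisfies
$$v_i=W_i\hat x_i^{(j)}-\tau_i\big(\lambda_i-\hat\lambda_i^{(j-1)}\big),\qquad \mu_i=W_i^T\hat\lambda_i^{(j)}+\sigma_i\big(x_i-\hat x_i^{(j-1)}\big).$$
3. Set
$$\hat x_i^{(j+1)}=x_i^{(j)}+\sigma_i\tau_i\big(x_i^{(j)}-\hat x_i^{(j-1)}\big),\qquad \hat\lambda_i^{(j+1)}=\lambda_i^{(j)}+\sigma_i\tau_i\big(\lambda_i^{(j)}-\hat\lambda_i^{(j-1)}\big).$$

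Step 1 is trivial for $j=0$, so $u^{(k)}$ is available after $k$ rounds on $2N$ processors. For positive parameters, Step 2 is a convex coarse control problem. It minimizes, over $(u,v)$ and subject to (2.3a), the sum of (2.1a) and

$$\sum_i\Big[\langle W_i^T\hat\lambda_i^{(j)},x_i\rangle+\frac{\sigma_i}2\|x_i-\hat x_i^{(j-1)}\|^2+\frac1{2\tau_i}\|v_i-W_i\hat x_i^{(j)}-\tau_i\hat\lambda_i^{(j-1)}\|^2\Big].$$

To choose the parameters, let $\mathcal Z_n$ be the linear space of all $\zeta$ of multiplicity $n$ that satisfy (2.3a,b) with $c=0$, $d=0$. In class (Q) we also require $g=u$ and $q=w$. Call $\zeta\in\mathcal Z_n$ a *test vector* if, for all $i$,

$$s_i:=\langle g_i-u_i,u_i\rangle\ge0,\qquad s_i':=\langle w_i-q_i,q_i\rangle\ge0.\tag{3.1}$$

The difference of two solutions of (2.3) with the same costs and data $c,d$ is a test vector, because $\partial\varphi_i$ is strongly monotone and $\nabla\psi_i$ is cocoercive.

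Call $\rho\in(0,1)$ *certified* if there are $\alpha_i,\beta_i>0$ and $\sigma_i,\tau_i\in\mathbb R$ such that

$$\alpha_i\tau_i^2\le\rho^2\beta_i,\qquad \beta_i\sigma_i^2\le\rho^2\alpha_i,\tag{3.2a}$$

and all test vectors of all multiplicities satisfy

$$\sum_i\big[\alpha_i\|x_i+\tau_i\mu_i\|^2+\beta_i\|\lambda_i-\sigma_iv_i\|^2\big]\le\rho^2\sum_i\big[\alpha_i\|v_i+\tau_i\lambda_i\|^2+\beta_i\|\mu_i-\sigma_ix_i\|^2\big].\tag{3.2b}$$

Let $\rho_*$ be the infimum of the certified numbers.

**Theorem 3.1** *Fix $N$, a coarse model, and one of the classes (Q), (C). Then $\rho_*<1$, and the following statements hold.*

*i. For each $\rho\in(\rho_*,1)$ there are parameters and a constant $C$ such that, for every problem in the class, Algorithm 1 is well defined and*
$$\|u^{(k)}-u^*\|\le C\rho^k\|(x^*,\lambda^*)\|,\qquad k\ge0.$$

*ii. There is $C'>0$ such that $\mathrm{err}_k(P)\ge C'\rho_*^{\,k+1}$ for all $k$ and $P$.*

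*iii. The number $\rho_*$ is the infimum of the $\rho\in(0,1)$ for which the finite linear matrix inequality (3.5) is feasible.*

*In particular, $\lim_{k\to\infty}\mathrm{err}_k(P)^{1/k}=\rho_*$ for every $P\ge2N$.*

The proof occupies Sections 3.2–3.4.

### 3.2 Convergence Proof

**Lemma 3.2** *If the parameters certify $\rho$, then the conclusion of Theorem 3.1.i holds, with $C$ depending only on the coarse model and the numbers in (3.2).*

**Proof:** We omit the index $i$. By (3.2a), $|\sigma\tau|\le\rho^2<1$. The four combinations in (3.2b) therefore determine $x,\mu,v,\lambda$:

$$\begin{aligned}(1+\sigma\tau)x&=(x+\tau\mu)-\tau(\mu-\sigma x),&(1+\sigma\tau)\mu&=(\mu-\sigma x)+\sigma(x+\tau\mu),\\(1+\sigma\tau)\lambda&=(\lambda-\sigma v)+\sigma(v+\tau\lambda),&(1+\sigma\tau)v&=(v+\tau\lambda)-\tau(\lambda-\sigma v).\end{aligned}\tag{3.3}$$

Step 2 prescribes the value of the continuous map $\Psi(v,\mu)=(v+\tau\lambda,\mu-\sigma x)$ defined through (2.3). Applying (3.2b) and (3.3) to differences gives $\|\Delta(v,\mu)\|\le C_0\|\Delta\Psi\|$. Thus $\Psi$ is injective and has closed range. Its range is open by invariance of domain. Hence $\Psi$ is bijective, and Step 2 has exactly one solution.

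The optimal solution is a fixed point of Steps 1–3. Subtract it, and let all symbols now denote errors. With $\zeta=\zeta^{(j)}$, Steps 2 and 3 give

$$\begin{aligned}v+\tau\lambda&=W\hat x^{(j)}+\tau\hat\lambda^{(j-1)},&\mu-\sigma x&=W^T\hat\lambda^{(j)}-\sigma\hat x^{(j-1)},\\x+\tau\mu&=\hat x^{(j+1)}+\tau W^T\hat\lambda^{(j)},&\lambda-\sigma v&=\hat\lambda^{(j+1)}-\sigma W\hat x^{(j)}.\end{aligned}$$

Define

$$\begin{aligned}\mathcal E_j=\sum_i\Big[&\alpha\big(\|\hat x^{(j)}\|^2+2\tau\langle W\hat x^{(j)},\hat\lambda^{(j-1)}\rangle+\tau^2\|\hat\lambda^{(j-1)}\|^2\big)\\&+\beta\big(\|\hat\lambda^{(j)}\|^2-2\sigma\langle W\hat x^{(j-1)},\hat\lambda^{(j)}\rangle+\sigma^2\|\hat x^{(j-1)}\|^2\big)\Big].\end{aligned}$$

The numbers $D_x=\|\hat x^{(j)}\|^2-\|W\hat x^{(j)}\|^2$ and $D_\lambda=\|\hat\lambda^{(j)}\|^2-\|W^T\hat\lambda^{(j)}\|^2$ are nonnegative. Completing the squares in two ways yields

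$$\begin{aligned}\mathcal E_j&=\sum_i\big[\alpha\|v+\tau\lambda\|^2+\beta\|\mu-\sigma x\|^2+\alpha D_x+\beta D_\lambda\big],\\\mathcal E_{j+1}&=\sum_i\big[\alpha\|x+\tau\mu\|^2+\beta\|\lambda-\sigma v\|^2+\beta\sigma^2D_x+\alpha\tau^2D_\lambda\big].\end{aligned}\tag{3.4}$$

Now (3.2) implies $0\le\mathcal E_{j+1}\le\rho^2\mathcal E_j$. The initial value $\mathcal E_0$ is at most a constant times $\|(x^*,\lambda^*)\|^2$. By (3.3) and (3.4), the squared error in $(x^{(j)},\lambda^{(j)})$ is at most a constant times $\mathcal E_j$. Since $u_i$ is a block of $F_i^{-1}x_i$, the claim follows. □

### 3.3 Interpretation as a Linear Matrix Inequality

For $\zeta\in\mathcal Z_n$ and $h,h'\in\mathbb R^N$, define

$$\Gamma_i=\begin{bmatrix}\|x_i\|^2&\langle x_i,\mu_i\rangle\\\langle x_i,\mu_i\rangle&\|\mu_i\|^2+h_i^2\end{bmatrix},\qquad\Gamma_i'=\begin{bmatrix}\|v_i\|^2+h_i'^2&\langle v_i,\lambda_i\rangle\\\langle v_i,\lambda_i\rangle&\|\lambda_i\|^2\end{bmatrix}.$$

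We seek symmetric positive semidefinite $2\times2$ matrices $A_i,B_i$ and numbers $\pi_i,\pi_i'\ge0$ such that

$$\sum_i\big[\operatorname{tr}A_i(\Gamma_i-\rho^2\Gamma_i')+\operatorname{tr}B_i(\Gamma_i'-\rho^2\Gamma_i)+\pi_is_i+\pi_i's_i'\big]<0\tag{3.5}$$

for all nonzero $(\zeta,h,h')\in\mathcal Z_1\times\mathbb R^{2N}$. For fixed $\rho$ this is a linear matrix inequality in $8N$ scalar unknowns. It involves only one copy of the coarse model.

The obstruction to (3.5) is the following object. A *$\rho$-witness* is a nonzero test vector, of any multiplicity, together with functions $W_i(\omega)=\omega W_i^++\omega^{-1}W_i^-$ with real matrix coefficients, such that

$$\|W_i(\omega)\|\le1\ \text{ for }\omega\in\mathbb C,\ |\omega|=1,\qquad v_i=W_i(\rho)x_i,\qquad\mu_i=W_i(1/\rho)^T\lambda_i.\tag{3.6}$$

**Lemma 3.3** *Let $0<\rho\le1$.*

*i. If (3.5) is feasible and $\rho<1$, then $\rho$ is certified.*

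*ii. If (3.5) is infeasible, then a $\rho$-witness exists.*

*iii. Every witness has $u\ne0$, and no $1$-witness exists.*

**Proof:** i. Choose $C_i$ of maximal trace subject to $0\preceq C_i\preceq A_i$ and $C_i\preceq B_i$. Subtracting it from both $A_i$ and $B_i$ lowers the left side of (3.5) by $(1-\rho^2)\operatorname{tr}C_i(\Gamma_i+\Gamma_i')\ge0$. By maximality, the ranges of the new $A_i$ and $B_i$ intersect trivially.

Testing (3.5) with only $h_i$ or only $h_i'$ nonzero gives

$$(A_i)_{22}<\rho^2(B_i)_{22},\qquad(B_i)_{11}<\rho^2(A_i)_{11}.$$

Both matrices are thus nonzero, and so both have rank one. Since $(A_i)_{11}>0$ and $(B_i)_{22}>0$, we can write

$$A_i=\alpha_i(1,\tau_i)^T(1,\tau_i),\qquad B_i=\beta_i(-\sigma_i,1)^T(-\sigma_i,1).$$

The two inequalities give (3.2a). A test vector in $\mathcal Z_n$ consists of $n$ elements of $\mathcal Z_1$. Sum (3.5) over these with $h=h'=0$, and use (3.1). The result is (3.2b).

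ii. Let $\mathcal C$ be the convex hull of the tuples

$$(\Gamma_i-\rho^2\Gamma_i',\ \Gamma_i'-\rho^2\Gamma_i,\ s_i,\ s_i')_{i=0}^{N-1}$$

generated by the unit sphere of $\mathcal Z_1\times\mathbb R^{2N}$. This set is compact. If it missed the self-dual cone of tuples with positive semidefinite matrices and nonnegative scalars, strict separation would solve (3.5). Hence some convex combination of $n$ such tuples lies in the cone.

Multiply the $n$ generating points by the square roots of their weights. Combine their $\zeta$-parts into one element of $\mathcal Z_n$, and combine their entries $h_i$, and their entries $h_i'$, by adding squares. We obtain a test vector $\zeta$ and vectors $h,h'$, not all zero, with

$$\rho^2\Gamma_i\preceq\Gamma_i'\preceq\rho^{-2}\Gamma_i.\tag{3.7}$$

If $\zeta=0$, then (3.7) forces $h=h'=0$. Thus $\zeta\ne0$.

Fix $i$ and put

$$X=\begin{bmatrix}x_i&\mu_i\\0&h_i\end{bmatrix},\qquad Y=\begin{bmatrix}v_i&\lambda_i\\h_i'&0\end{bmatrix}.$$

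Then $X^TX=\Gamma_i$ and $Y^TY=\Gamma_i'$. By (3.7), the equation $\Theta X=Y$ defines a bijection from the range of $X$ to the range of $Y$. Its singular value decomposition $\Theta=\sum_lt_lf_le_l^T$ has $t_l\in[\rho,1/\rho]$.

For $\rho<1$ set

$$\vartheta_l(\omega)=\frac{\big((\rho t_l)^{-1}-\rho t_l\big)\,\omega+\big(t_l/\rho-\rho/t_l\big)\,\omega^{-1}}{\rho^{-2}-\rho^2}.$$

The two coefficients are nonnegative, with sum $(t_l+t_l^{-1})/(\rho+\rho^{-1})\le1$. For $\rho=1$ set $\vartheta_l(\omega)=\omega$. In both cases $|\vartheta_l|\le1$ on the unit circle, $\vartheta_l(\rho)=t_l$, and $\vartheta_l(1/\rho)=1/t_l$.

Consequently $\widehat W(\omega)=\sum_l\vartheta_l(\omega)f_le_l^T$ is a contraction on the unit circle, and

$$\widehat W(\rho)X=Y,\qquad\widehat W(1/\rho)^TY=X.$$

Let $W_i(\omega)$ be $\widehat W(\omega)$ without its last row and column. The first column of the first identity and the second column of the second identity give (3.6).

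iii. Suppose a witness has $u=0$. Forward induction in (2.3a) and (3.6) gives $y=0$, $v=0$, $w=0$. Then $q=0$ by (3.1). Backward induction in (2.3b) gives $p=0$, $\mu=0$, $g=0$, contradicting $\zeta\ne0$.

For a $1$-witness, (2.3a) and (2.3b) involve the matrix $G_i+E_iW_i(1)F_i$ and its transpose. Therefore

$$\langle p_{i+1},y_{i+1}\rangle+\langle q_i,w_i\rangle=\langle p_i,y_i\rangle-\langle g_i,u_i\rangle.$$

Summing and using (3.1) gives $\|u\|^2+\|q\|^2\le0$, which is impossible. □

### 3.4 Lower Bound Proof

**Lemma 3.4** *Let $\zeta$ be a $\rho$-witness with $0<\rho<1$, and let $\varepsilon>0$. For every method with $k$ rounds and $P$ processors there is a problem in the class such that*

$$\mathbb E\|\tilde u-u^*\|\ge(1-\varepsilon)\rho^{k+1}\|u^*\|,\qquad\frac{\|u^*\|}{\|(x^*,\lambda^*)\|}=\frac{\|u\|}{\|(x,\lambda)\|}>0.$$

**Proof:** *Construction.* Let $S$ be the cyclic shift on $\mathbb R^m$, given by $(Sr)_l=r_{l+1}$ with indices $0,\dots,m-1$ taken modulo $m$. Let $\mathcal K_j$ be the space of vectors supported on the indices $l\le j$ and $l\ge m-1-j$. For $r=(1,\rho,\dots,\rho^{m-1})$ we have

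$$Sr-\rho r\in\mathcal K_0,\qquad S^Tr-\rho^{-1}r\in\mathcal K_0,\qquad S^{\pm1}\mathcal K_j\subset\mathcal K_{j+1}.\tag{3.8}$$

Fix a unit vector $o\in\mathbb R^\nu$, and let $O$ be a Haar-distributed orthogonal matrix on $\mathbb R^m\otimes\mathbb R^\nu$. Put

$$U=O(S\otimes I_\nu)O^T,\qquad\bar r=O(r\otimes o),\qquad\overline W_i=W_i^+\otimes U+W_i^-\otimes U^T.$$

Diagonalizing $U$ over $\mathbb C$ shows that $\|\overline W_i\|\le1$. Use these contractions in (2.2), with data

$$c_i=E_i\big(v_i\otimes\bar r-\overline W_i(x_i\otimes\bar r)\big),\qquad d_i=F_i^T\big(\mu_i\otimes\bar r-\overline W_i^T(\lambda_i\otimes\bar r)\big).$$

By (3.6), the expressions in the outer parentheses equal

$$W_i^+x_i\otimes(\rho\bar r-U\bar r)+W_i^-x_i\otimes(\rho^{-1}\bar r-U^T\bar r)$$

and

$$(W_i^-)^T\lambda_i\otimes(\rho\bar r-U\bar r)+(W_i^+)^T\lambda_i\otimes(\rho^{-1}\bar r-U^T\bar r).$$

By (3.8), the data depend on $O$ only through its restriction to $\mathcal K_0\otimes o$.

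In class (C) we must also choose the costs. Put

$$J_i=\frac{u_iu_i^T}{\langle g_i,u_i\rangle},\qquad Q_i=\frac{q_iq_i^T}{\langle w_i,q_i\rangle},$$

where a fraction with zero numerator means zero. By (3.1), both matrices lie between $0$ and $I$, and $J_ig_i=u_i$, $Q_iw_i=q_i$. Take $\psi_i=\frac12\langle\cdot,(Q_i\otimes I)\,\cdot\rangle$, and let $\varphi_i$ be the convex conjugate of $\frac12\langle\cdot,(J_i\otimes I)\,\cdot\rangle$. These costs belong to (C) and do not depend on $O$.

In either class, $(y,u,w,p,g,q)\otimes\bar r$ solves the optimality system of the resulting problem. Hence $u^*=u\otimes\bar r$, and the second assertion follows from Lemma 3.3.iii.

*What the method learns.* Call a $\sigma$-algebra $\mathcal F$ and a random subspace $V$ *compatible* if $V$ and $O|_V$ are $\mathcal F$-measurable and, given $\mathcal F$, the restriction $O|_{V^\perp}$ is a uniformly distributed isometry onto $(OV)^\perp$. Invariance of Haar measure shows that the following operations preserve compatibility.

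(a) Enlarge $V$ to an $\mathcal F$-measurable subspace $V'$, and adjoin $O|_{V'}$ to $\mathcal F$.

(b) For an $\mathcal F$-measurable vector $b$, replace $V$ by $V+\operatorname{span}\{O^Tb\}$. Adjoin $O^Tb$ and an independent standard Gaussian vector $\xi'$ to $\mathcal F$.

With each use of (b) we associate a vector $\xi$, defined from the old pair $(\mathcal F,V)$. If $b\in OV$, put $\xi=\xi'$. Otherwise let $\hat b$ be the normalized projection of $b$ onto $(OV)^\perp$, and put

$$\xi=\operatorname{proj}_V\xi'+\|\operatorname{proj}_{V^\perp}\xi'\|\,O^T\hat b.$$

Given $\mathcal F$, the vector $O^T\hat b$ is uniform on the unit sphere of $V^\perp$. Thus $\xi$ is standard Gaussian and independent of the old $\mathcal F$. It is measurable for the new $\mathcal F$, and $O^Tb\in V+\operatorname{span}\{\xi\}$.

Regard each $\xi$ as $m$ vectors in $\mathbb R^\nu$, and let $\mathcal Y_j$ be the span of all such vectors generated in the first $j$ rounds. We claim that after round $j$ all information held by the method is measurable for a $\sigma$-algebra compatible with

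$$V_j=\mathcal K_j\otimes o+\mathbb R^m\otimes\mathcal Y_j.$$

For $j=0$, take $\mathcal Y_0=\{0\}$ and the $\sigma$-algebra generated by the seed and $O|_{V_0}$.

In round $j+1$, regard each query as a list of vectors $b\in\mathbb R^m\otimes\mathbb R^\nu$, and apply (b) to each of them. Every $O^Tb$ then lies in $\mathcal K_j\otimes o+\mathbb R^m\otimes\mathcal Y_{j+1}$. Next apply (a) with $V'=V_{j+1}$. By (3.8), $Ub$ and $U^Tb$ are now measurable. The answers consist of fixed linear combinations of the vectors $b,Ub,U^Tb$, which proves the claim.

*The error.* After round $k$, apply (b) to the vectors that make up $\tilde u$. Their images under $O^T$ lie in $\mathcal K_k\otimes o+\mathbb R^m\otimes\mathcal Y$, where $\mathcal Y$ is the final span. After padding with uses of (b) for $b=0$, this space is spanned by

$$\ell=mn(n_y+n_u+n_w)(kP+1)$$

independent Gaussian vectors, where $n$ is the multiplicity of the witness. Projection onto $\mathcal K_k^\perp\otimes\mathcal Y^\perp$ gives

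$$\frac{\|\tilde u-u^*\|}{\|u^*\|}\ge\frac{\operatorname{dist}(r,\mathcal K_k)}{\|r\|}\operatorname{dist}(o,\mathcal Y).$$

The first factor on the right tends to $\rho^{k+1}$ as $m\to\infty$. For the second,

$$\mathbb E\operatorname{dist}(o,\mathcal Y)\ge\mathbb E\operatorname{dist}(o,\mathcal Y)^2\ge1-\ell/\nu.$$

Choose first $m$ and then $\nu$ large. The asserted bound holds on average over $O$, and hence for some fixed $O$. □

**Proof of Theorem 3.1:** By Lemma 3.3.ii and iii, (3.5) is feasible at $\rho=1$. Feasibility is an open condition in $\rho$, so Lemma 3.3.i gives $\rho_*<1$. Conditions (3.2) persist when $\rho$ increases, so statement i follows from Lemma 3.2.

Statement ii is trivial if $\rho_*=0$. Otherwise (3.5) is infeasible at $\rho_*$, since feasibility would certify a smaller number. A $\rho_*$-witness therefore exists, and Lemma 3.4 gives statement ii.

Finally, comparing Lemmas 3.2 and 3.4 as $k\to\infty$ shows that

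$$\text{if an }\omega\text{-witness exists for some }\omega\in(0,1),\text{ then }\omega\le\rho_*.\tag{3.9}$$

By Lemma 3.3, (3.5) is thus feasible for $\rho\in(\rho_*,1)$ and infeasible for $\rho\in(0,\rho_*)$. □

## 4 Examples

### 4.1 Problems with an Energy Estimate

Let $a,\gamma>0$, $0<\delta\le1$, $\theta=1-\delta$, and $D=\operatorname{diag}(aI,\gamma I)$. A coarse model has *type $(a,\gamma,\delta)$* if

$$\|D^{-1}G_i\|\le\theta,\qquad E_i=\sqrt{\delta/\gamma}\,D,\qquad F_i=\sqrt{\delta\gamma}\,I.$$

Then (2.2) means $\|D^{-1}(M_i-G_i)\|\le\delta$, and the homogeneous fine dynamics satisfy

$$a^{-2}\|y_{i+1}\|^2+\gamma^{-2}\|w_i\|^2\le\|y_i\|^2+\|u_i\|^2.\tag{4.1}$$

Thus $\delta$ measures the relative error of the coarse model. For $\delta=1$ we have $G_i=0$, and (4.1) is the only information on $M_i$.

For either cost class, let $\rho_N$ be the supremum of $\rho_*$ over the models of this type with $N$ subintervals. Write

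$$Z_+=\theta+\delta/\rho,\qquad Z_-=\theta+\delta\rho.$$

**Theorem 4.1** *The following holds for both cost classes.*

*i. If $a\ge1$, then $\rho_N$ is the unique solution $\rho\in(0,1)$ of*
$$\gamma a^{N-1}\big(Z_+^N-Z_-^N\big)=2.\tag{4.2}$$
*Algorithm 1 achieves this factor with*
$$\tau_i=\sigma_{N-1-i}=\rho\,(aZ_-)^i/(aZ_+)^{N-1-i}.$$

*ii. If $a<\min\{1,\gamma\}$, let $t>0$ be the unique solution with $\delta\sinh t<1/\gamma$ of*
$$(\theta+\delta\cosh t)^2=\Big(\frac\gamma{a^2}-\delta\sinh t\Big)\Big(\frac1\gamma-\delta\sinh t\Big),\tag{4.3}$$
*and put $\rho=\rho_\infty=\exp(-t)$. Then $\rho_N\le\rho_\infty$ for all $N$, and $\rho_N\to\rho_\infty$. With*
$$\sigma_i=\tau_i=\rho\,\frac{\gamma Z_+-1}{\gamma Z_-+1},$$
*Algorithm 1 satisfies, for every $N$,*
$$\|(x^{(k)}-x^*,\lambda^{(k)}-\lambda^*)\|\le2\rho_\infty^{k+1}\|(x^*,\lambda^*)\|.$$

As $\gamma\downarrow a$, the factor in (4.3) tends to $a\delta/(1-a\theta)$, which has the form of the linear parareal bound for initial value problems [6]. As $\gamma\to\infty$ with the other parameters fixed,

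$$-\log\rho_N\sim\frac1{N\delta\gamma a^{N-1}}\quad(a\ge1),\qquad-\log\rho_\infty\sim\frac{1-a^2}{\delta\gamma}\quad(a<1).$$

Both certificates come from one family of quadratic forms. Let $\mathcal P=\{e\in\mathbb R^2:e_1\ge e_2>0\}$. For $e,f\in\mathcal P$ and vectors $X,Y$ of equal length, define

$$\begin{aligned}\Pi[e,f](X,Y)&=\frac{\|f_1X+e_2Y\|^2-\|e_1Y-f_2X\|^2}{e^Tf}\\&=\frac{(f_1^2-f_2^2)\|X\|^2+2(f_1e_2+e_1f_2)\langle X,Y\rangle-(e_1^2-e_2^2)\|Y\|^2}{e^Tf}.\end{aligned}\tag{4.4}$$

Put $T=\operatorname{diag}(1/\rho,\rho)$ and $K=\theta I+\delta T=\operatorname{diag}(Z_+,Z_-)$. Both map $\mathcal P$ into itself.

**Lemma 4.2** *Let $0<\rho<1$. Suppose that $e^i,f^i\in\mathcal P$, $i=0,\dots,N-1$, satisfy*

$$\gamma(Z_+f_1^i-Z_-f_2^i)\le e_1^i+e_2^i,\qquad\gamma(Z_+e_1^i-Z_-e_2^i)\le f_1^i+f_2^i,\tag{4.5a}$$

*and that, for $i\le N-2$ and all $X,Y$,*

$$\Pi[e^{i+1},Kf^{i+1}](X,Y)=\Pi[Ke^i,f^i](X/a,aY).\tag{4.5b}$$

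*Then $\rho$ is certified in both cost classes, for every model of type $(a,\gamma,\delta)$, by*

$$\alpha_i=\frac{(f_1^i)^2}{(e^i)^TTf^i},\qquad\beta_i=\frac{(e_1^i)^2}{(e^i)^TTf^i},\qquad\tau_i=\rho\frac{e_2^i}{f_1^i},\qquad\sigma_i=\rho\frac{f_2^i}{e_1^i}.$$

**Proof:** We use four properties of (4.4).

First, $\Pi[e,f](X,Y)=-\Pi[f,e](Y,-X)$.

Second, $\Pi$ is jointly concave in $(f,Y)$. If $\Delta=e_1^2-e_2^2>0$, this follows from

$$\Delta\,\Pi[e,f](X,Y)=(e^Tf)\|X\|^2-\frac{\|\Delta Y-(f_1e_2+e_1f_2)X\|^2}{e^Tf},$$

because a squared norm divided by a positive linear function is convex. The case $\Delta=0$ follows by continuity. By the first property, $\Pi$ is jointly convex in $(e,X)$.

Third, $\Pi[e,f](x,V^T\lambda)\ge\Pi[e,f](Vx,\lambda)$ whenever $\|V\|\le1$, by the second line of (4.4).

Fourth, if $\langle g-u,u\rangle\ge0$, then $\|g\|\ge\|u\|$, and hence

$$(e^Tf)\,\Pi[e,f](u,-g/\gamma)\le\Big(f_1+f_2+\frac{e_1-e_2}\gamma\Big)\Big(f_1-f_2-\frac{e_1+e_2}\gamma\Big)\|u\|^2.$$

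Now take a test vector, fix $i$, and omit this index where possible. Write $G_i=\theta DV$ with $\|V\|\le1$. The definitions and (2.3a,b) give

$$\begin{aligned}x&=\sqrt{\delta\gamma}\,(y_i,u_i),&\theta V^T\lambda+\delta\mu&=\sqrt{\delta\gamma}\,(p_i/\gamma,-g_i/\gamma),\\\lambda&=\sqrt{\delta\gamma}\,(ap_{i+1}/\gamma,q_i),&\theta Vx+\delta v&=\sqrt{\delta\gamma}\,(y_{i+1}/a,w_i/\gamma).\end{aligned}\tag{4.6}$$

With the stated parameters, $\Omega_i:=\Pi[e,Tf](x,\mu)-\Pi[Te,f](v,\lambda)$ equals

$$\rho^{-2}\big(\alpha\|x+\tau\mu\|^2+\beta\|\lambda-\sigma v\|^2\big)-\alpha\|v+\tau\lambda\|^2-\beta\|\mu-\sigma x\|^2.$$

The second and third properties imply

$$\delta\,\Omega_i\le\Pi[e,Kf](x,\theta V^T\lambda+\delta\mu)-\Pi[Ke,f](\theta Vx+\delta v,\lambda).$$

By (4.6) and the first property, the right side is $\delta\gamma$ times

$$\begin{aligned}&\Pi[e,Kf](y_i,p_i/\gamma)-\Pi[Ke,f](y_{i+1}/a,ap_{i+1}/\gamma)\\&\quad+\Pi[e,Kf](u_i,-g_i/\gamma)+\Pi[f,Ke](q_i,-w_i/\gamma).\end{aligned}$$

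The last two terms are nonpositive by (3.1), (4.5a) and the fourth property. The first two telescope by (4.5b). The remaining boundary terms are nonpositive because $y_0=0$ and $p_N=0$. Thus $\sum_i\Omega_i\le0$, which is (3.2b). Finally, (3.2a) reduces to $e_2\le e_1$ and $f_2\le f_1$. □

**Proof of Theorem 4.1:** The left side of (4.2) decreases strictly from $\infty$ to $0$ on $(0,1)$. In (4.3), the left side increases from $1$, while the right side decreases from $a^{-2}$ to $0$ on the stated range. Both roots therefore exist and are unique.

*Upper bound in i.* Let $\mathbf 1=(1,1)^T$, $e^i=(aK)^i\mathbf 1$ and $f^i=e^{N-1-i}$. Then $e^{i+1}=aKe^i$ and $Kf^{i+1}=f^i/a$. Since $\Pi[e,f](X/a,aY)=\Pi[ae,f/a](X,Y)$, condition (4.5b) holds. Moreover $Z_+>1>Z_-$ and $Z_+Z_-\ge1$, so (4.2) gives

$$\gamma a^{N-1-i}\big(Z_+^{N-i}-Z_-^{N-i}\big)\le2\le a^i\big(Z_+^i+Z_-^i\big).$$

This is the first inequality in (4.5a). The second follows on replacing $i$ by $N-1-i$.

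*Upper bound in ii.* Put $\chi=\theta+\delta\cosh t$ and $h=\delta\sinh t$, so that $Z_\pm=\chi\pm h$. Let $b=(1-\gamma h)/\chi>0$. By (4.3) and $\gamma>a$,

$$b^2=a^2\,\frac{1-\gamma h}{1-a^2h/\gamma}<a^2.\tag{4.7}$$

Hence $\xi=(\gamma-b)/(\gamma+b)$ lies in $(0,1)$, and

$$\frac{1-\xi}{1+\xi}=\frac{1/\gamma-h}\chi=\frac\chi{\gamma/a^2-h}.$$

These identities say that

$$\gamma(Z_+-\xi Z_-)=1+\xi,\qquad a^2(Z_++\xi Z_-)=\gamma(1-\xi).$$

Take $e^i=f^i=(1,\xi)$. The first equation gives (4.5a) and $\xi=(\gamma Z_+-1)/(\gamma Z_-+1)$. The product of the two equations is $a^2(Z_+^2-\xi^2Z_-^2)=1-\xi^2$, which gives (4.5b).

All weights now have a common value $\alpha$, and $\sigma=\tau=\rho\xi$. In the proof of Lemma 3.2 we therefore have $\mathcal E_0=\alpha(1+\tau^2)\|(x^*,\lambda^*)\|^2$. By (3.3) and (3.4), the error in $(x^{(k)},\lambda^{(k)})$ is at most

$$\frac{\sqrt{\mathcal E_{k+1}}+\tau\sqrt{\mathcal E_k}}{\sqrt\alpha\,(1+\tau^2)}\le2\rho^{k+1}\|(x^*,\lambda^*)\|.$$

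*A family of witnesses.* Let $n_y=2$ and $n_u=n_w=1$. For contractions $R_i\in\mathbb R^{2\times3}$ and $C_i\in\mathbb R^{3\times2}$, set

$$G_i=\theta DC_iR_i,\qquad W_i(\omega)=C_i\operatorname{diag}(1/\omega,\omega)R_i.$$

The corresponding propagators are $M_i(\omega)=DC_iK(\omega)R_i$. Here $K(\omega)$ and $Z_\pm(\omega)$ are formed with $\omega$ in place of $\rho$.

Let $L(\omega)$ be the map $u\mapsto w$ of these dynamics with $y_0=0$. The adjoint recursion with $M_i(1/\omega)^T$ gives $g=-L(1/\omega)^Tq$. Any nonzero vector in the kernel of $I+L(1/\omega)^TL(\omega)$ thus yields an $\omega$-witness in class (Q), and hence in (C). In both constructions below, $L(1/\omega)=-L(\omega)$. By (3.9), it follows that $\omega\le\rho_*$ whenever $\omega\in(0,1)$ and $\|L(\omega)\|=1$.

*Lower bound in i.* Fix $1\le J\le N$. For $r\in\mathbb R^2$, let

$$R_0(y,u)=u\mathbf 1/\sqrt2,\qquad R_i(y,u)=y\quad(0<i<J),$$

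$$C_ir=(r,0)\quad(i<J-1),\qquad C_{J-1}r=\big(0,0,(r_1-r_2)/\sqrt2\big).$$

Set $R_i=0$ and $C_i=0$ for $i\ge J$. The only nonzero entry of $L(\omega)$ maps $u_0$ to $w_{J-1}$, and it equals

$$\tfrac12\gamma a^{J-1}\big(Z_+(\omega)^J-Z_-(\omega)^J\big).\tag{4.8}$$

For $J=N$ this entry is $1$ at the root of (4.2).

*Lower bound in ii.* By (4.7) there is an angle $\phi$ with $\cos\phi=b/a$. Write $y=(y',y'')$ and use, on every subinterval,

$$R(y,u)=\frac1{\sqrt2}\begin{bmatrix}y'\cos\phi+u\sin\phi+y''\\y'\cos\phi+u\sin\phi-y''\end{bmatrix},\qquad Cr=\frac1{\sqrt2}\begin{bmatrix}r_1+r_2\\(r_1-r_2)\cos\phi\\(r_1-r_2)\sin\phi\end{bmatrix}.$$

Then $RR^T=C^TC=I$ and

$$Rz_{i+1}=bK(\omega)Rz_i+\frac{\sin\phi}{\sqrt2}\,u_{i+1}\mathbf 1.$$

Thus $L(\omega)$ is lower triangular and Toeplitz, with $j$th subdiagonal

$$l_j(\omega)=\tfrac12\gamma\sin^2\!\phi\;b^j\big(Z_+(\omega)^{j+1}-Z_-(\omega)^{j+1}\big),\qquad j\ge0.$$

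At $\omega=\rho_\infty$ we have $1-bZ_\pm=h(\gamma\mp b)>0$. Summing the geometric series and using (4.7) gives

$$\sum_{j\ge0}l_j(\rho_\infty)=\frac{\gamma(1-b^2/a^2)}{h(\gamma^2-b^2)}=1.$$

Fix $0<\omega<\rho_\infty$. Then $l_j(\omega)>l_j(\rho_\infty)>0$. Testing with a constant vector shows that

$$\|L(\omega)\|\ge\sum_{j<N}(1-j/N)\,l_j(\omega)>1$$

for all large $N$. Since $L(1)=0$, the norm equals $1$ somewhere in $(\omega,1)$. Hence $\rho_N>\omega$ for all large $N$. □

When $\omega$ is replaced by a shift, as in Lemma 3.4, the hard problems describe two waves that travel in opposite directions.

### 4.2 Speed-Up without a Coarse Model

Let $\delta=1$. By (4.6), Step 2 of Algorithm 1 prescribes the quantities

$$g_i/\gamma+\sigma_iu_i,\qquad w_i/\gamma+\tau_iq_i,\qquad p_i/\gamma-\sigma_iy_i,\qquad y_{i+1}/a+\tau_iap_{i+1}/\gamma.$$

With the parameters of Theorem 4.1, it reduces to one proximal step for each $\varphi_i$ and $\psi_i$, and one $2\times2$ system with scalar coefficients at each interface. As in [3], only neighboring subintervals communicate.

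The witnesses above apply to every model with $\delta=1$ and positive dimensions $n_y,n_u,n_w$. It suffices to take multiplicity two and pad with zeros.

Multiplying (4.1) by $\max\{1,a\}^{-2i}$ and summing shows that the control-to-observation map has norm at most $\bar\gamma=\gamma\max\{1,a\}^{N-1}$. In class (Q), the reduced Hessian therefore has spectrum in $[1,1+\bar\gamma^2]$. The Chebyshev iteration [8] for this interval has convergence factor $\exp(-2\operatorname{arsinh}(1/\bar\gamma))$ per iteration and needs $2N$ rounds per iteration on one processor. The optimal speed-up of the worst-case rate is thus

$$\mathcal S=\frac{N\log(1/\rho_*)}{\operatorname{arsinh}(1/\bar\gamma)}.$$

**Corollary 4.3** *Consider class (Q) with $\delta=1$. If $a\ge1$, then $\mathcal S=1$ for every $N$. If $a<\min\{1,\gamma\}$, then*

$$\max\{1,\tfrac12N(1-a^2)\}\le\mathcal S\le\sqrt{\mathrm e}\,\max\{1,2N(1-a^2)\}.$$

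**Proof:** For $a\ge1$, equation (4.2) reads $\bar\gamma\sinh(N\log(1/\rho_*))=1$, so $\mathcal S=1$.

Let $a<\min\{1,\gamma\}$ and $\epsilon=1-a^2$. The Chebyshev iteration is an admissible method, so $\mathcal S\ge1$. Equation (4.3) becomes

$$\sinh t=\frac{\gamma\epsilon}{\gamma^2+a^2}\ge\frac\epsilon{2\gamma}.$$

Concavity of $\operatorname{arsinh}$ on $[0,\infty)$ gives $\mathcal S\ge N\epsilon/2$.

For the upper bound, (4.8) and concavity give, for each $1\le J\le N$,

$$\log(1/\rho_*)\le\frac1J\operatorname{arsinh}\frac{a^{1-J}}\gamma\le\frac{a^{1-J}}J\operatorname{arsinh}\frac1\gamma.$$

Choose $J=\min\{N,\lfloor1/\epsilon\rfloor\}$. Then $N/J\le\max\{1,2N\epsilon\}$ and $a^{2(J-1)}\ge(1-\epsilon)^{1/\epsilon-1}\ge\mathrm e^{-1}$. □

Suppose a horizon of length $t_f$ is split evenly and (4.1) holds with $a=\exp(-\kappa t_f/N)$ and $\gamma>a$, for a decay rate $\kappa>0$. Then $N(1-a^2)\to2\kappa t_f$. The worst-case speed-up therefore saturates at order $\max\{1,\kappa t_f\}$, however finely the horizon is divided. This agrees qualitatively with the dependence on the horizon observed in [3], although a worst-case result does not predict the behavior of that particular example.

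## 5 Conclusions

For linear dynamics with strongly convex control costs and smooth convex observation costs, we have determined the optimal large-scale worst-case rate of methods based on black-box subinterval state and adjoint solves. The result holds for every coarse model with an error bound of the form (2.2) and for every number of subintervals. Two scalar parameters and two solves per subinterval and round suffice to approach this rate arbitrarily closely. More processors, adaptivity and randomization cannot improve it.

The analysis counts fine solves only, so a running-time comparison must add the cost of the coarse step. The parameters require a valid error bound for the coarse model. The lower bound does not cover methods that use further properties of the fine propagators, such as symmetry or sparsity, or further operations, such as shifted solves or subinterval optimal control solves. Whether a similar exact characterization holds for those operations, or for nonlinear dynamics, is not settled here.
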